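# A short proof of the guarantee for learning from both experts and data

Claude

*Autonomous unpublished manuscript*

## Abstract

Besson, Le Pennec and Allassonnière estimate a discrete distribution by projecting an expert model onto a confidence ball around the empirical distribution. Their main theorem bounds the $L^1$ error by twice the smaller of the radius and the expert's error. We prove a sharper bound, in every norm, by one chain of inequalities that involves no optimization. They also state a Kullback-Leibler analogue, made of two bounds. We strengthen the first by a single identity, which also solves the projection problem without Lagrange multipliers. The second is false as stated. We give counterexamples on two points and prove a replacement, whose logarithmic factor is necessary.

## 1 Introduction

We wish to estimate a distribution $p^\star$ on $\{1,\dots,K\}$ from an i.i.d. sample and from a guess supplied by experts. In the application of Besson, Le Pennec and Allassonnière [1], $p^\star$ is the joint law of the symptoms of a rare disease. Patients are few, and the quality of the guess is unknown.

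The estimator of [1] is a barycenter of the expert model and the empirical distribution. Its main guarantee is that it loses only a constant factor against the better of the expert's error and the confidence radius of the data. This is Theorem 4.6 of [1], for the $L^1$ norm. Theorem 4.10 of [1] is a companion statement for the Kullback-Leibler divergence. Numbers and statements refer throughout to the arXiv version of October 2019.

The proofs in [1], which are the only ones we know, first solve an optimization problem and then bound the error of its solution. We start from the barycenter instead. We average the errors of the two models with the barycentric weights, and use that the barycenter lies on the boundary of the confidence ball.

For norms, this proves the main theorem in full and slightly improves it. The original argument is already short, so the saving is modest: the optimality of the barycenter is no longer needed, and the two bounds come out together. For the divergence the saving is larger, since one identity replaces the Lagrangian, the Kuhn-Tucker theorem and the estimate of the multiplier. We do not prove Theorem 4.10 as printed, because one of its two bounds is false.

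Section 2 sets up the problem and Section 3 reviews the related literature. Section 4 contains the results, which are proved in the appendices. No result of [1] is used.

## 2 Combining an expert model with a sample

### 2.1 The two models

Let $\mathcal C$ be the probability simplex of $\mathbb R^K$. We write
$$
e=p^{\mathrm{expert}},\qquad q=p_n^{\mathrm{emp}}
$$
for the expert model and for the empirical distribution of $n$ independent draws from $p^\star$. In [1], $e$ maximizes entropy under constraints given by the experts. Here it is any point of $\mathcal C$.

### 2.2 The confidence ball and the barycenter

Let $\mathcal L$ be a dissimilarity measure and let $\delta\in(0,1)$. Put
$$
B=\{p\in\mathcal C:\ \mathcal L(q,p)\le\epsilon\},
$$
where $\epsilon=\epsilon_n$ is any finite radius such that
$$
\mathbb P[p^\star\in B]\ge1-\delta. \tag{1}
$$
This covers the exact quantile used as a definition in [1], as well as the upper bounds on it taken from [9]. We assume $\epsilon>0$, since otherwise $B=\{p^\star\}$ on the event in (1).

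The estimator solves
$$
\min_{p\in B}\ \mathcal L(e,p). \tag{2}
$$
In both settings below, a solution is the barycenter
$$
\hat p=\alpha e+(1-\alpha)q, \tag{3}
$$
where $\alpha=1$ if $e\in B$, and otherwise $\alpha\in(0,1)$ is chosen so that $\mathcal L(q,\hat p)=\epsilon$. All our upper bounds are deterministic consequences of $p^\star\in B$.

## 3 Related works

### 3.1 Shrinkage towards a guess

The estimator and the form of its guarantee are due to [1], which is the closest earlier work. Balasundaram and Thangaraj [2] also interpolate between a guess and the empirical distribution. They bound the quadratic risk, and their weight requires a known bound on the error of the guess. The weight in (3) requires no such knowledge.

### 3.2 Radial projections

For a norm, (3) is the radial projection of $e$ onto a ball centered at $q$. Estimates for radial maps are classical; see Dunkl and Williams [5] and Maligranda [8]. Our computation in Appendix A is of the same elementary kind.

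### 3.3 Kullback centroids and the compensation identity

The identity used in Appendix B.1 is Topsøe's compensation identity [11]. It shows that a mixture is a Kullback-Leibler centroid, a fact that extends to Bregman divergences [10]. Certifying a projection by an identity is a familiar method. Dymetman [6] does so for exponential families. Brodkey, Tamez and Roth [4, Proposition 10] give a direct argument for a Kullback-Leibler ball with the arguments in the opposite order, where the projection is a geometric mixture.

### 3.4 From the Hellinger distance to the divergence

Our corrected bound uses pointwise forms of two known facts. One is the comparison of the divergence with the squared Hellinger distance under a bounded likelihood ratio, as in Birgé and Massart [3, Lemma 5]. The other is the variational formula for the Rényi divergence of order $1/2$ [7]. We prove both in the form we need.

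## 4 Theoretical properties of the barycenter estimator

### 4.1 The barycenter for a norm

Let $\mathcal L(u,v)=\|u-v\|$ for any norm on $\mathbb R^K$. The weight in (3) is then
$$
\alpha=1\ \text{ if }\|e-q\|\le\epsilon,\qquad \alpha=\frac{\epsilon}{\|e-q\|}\ \text{ otherwise.}
$$
For the $L^1$ norm, $\hat p$ is exactly the estimator $\hat p_n^{1,1}$ of [1, Theorem 4.6]. (The first displayed definition of $\hat p_n^{i,j}$ in [1] interchanges $e$ and $q$. Their general definition, their explicit formula and their proofs all agree with (2) and (3).)

**Theorem 4.1.** *If $p^\star\in B$, and hence with probability at least $1-\delta$,*
$$
\|\hat p-p^\star\|\le 2\min\{\epsilon,\ \alpha\|e-p^\star\|\}.
$$

*Proof.* See Appendix A.1.

Since $\alpha\le1$, this contains the main theorem of [1]:
$$
\|p^\star-\hat p_n^{1,1}\|_1\le2\min\{\epsilon_n,\ \|p^\star-p^{\mathrm{expert}}\|_1\}.
$$

**Remark 4.2.** The proof does not use that $\hat p$ solves (2). For completeness we check this in Appendix A.2.

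### 4.2 The barycenter for the Kullback-Leibler divergence

Now let $\mathcal L(u,v)=\mathrm{KL}(u\|v)=\sum_iu_i\log(u_i/v_i)$. A term is $0$ if $u_i=0$, and is $+\infty$ if $u_i>0=v_i$. We make no assumption on supports.

**Proposition 4.3.** *The weight $\alpha$ in (3) exists, and every $p\in B$ satisfies*
$$
\mathrm{KL}(\hat p\|p)+\alpha\,\mathrm{KL}(e\|\hat p)\le\alpha\,\mathrm{KL}(e\|p). \tag{4}
$$
*In particular, $\hat p$ is the unique solution of (2), that is, the estimator $\hat p_n^L$ of [1].*

*Proof.* See Appendix B.1.

Taking $p=p^\star$ in (4) already compares the estimator with the expert. To compare it with the data, put
$$
M=\max_{i:\,e_i>0}\frac{e_i}{p_i^\star}\in[1,\infty].
$$

**Theorem 4.4.** *If $p^\star\in B$, and hence with probability at least $1-\delta$,*
$$
\mathrm{KL}(\hat p\|p^\star)\le\min\big\{\alpha\,\mathrm{KL}(e\|p^\star),\ (4+2\log M)\,\epsilon\big\}.
$$

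*Proof.* See Appendix B.2.

When $M=\infty$ the left side is itself infinite, so nothing is lost in that case.

### 4.3 Some counterexamples

Theorem 4.10 of [1] asserts that two bounds hold with probability at least $1-\delta$. The first is $\mathrm{KL}(\hat p\|p^\star)\le\mathrm{KL}(e\|p^\star)$, which Theorem 4.4 improves. The second is
$$
\mathrm{KL}(\hat p\|p^\star)\le\epsilon\,(L_n+1),\qquad
L_n=\frac{\mathrm{KL}(e\|p^\star)-\mathrm{KL}(q\|p^\star)}{\mathrm{KL}(q\|e)}. \tag{5}
$$
When $e\notin B$, both are derived in [1] from an estimate of the Lagrange multiplier that amounts to $\alpha\le\epsilon/\mathrm{KL}(q\|e)$. Convexity gives the opposite inequality, because
$$
\epsilon=\mathrm{KL}(q\|\hat p)\le\alpha\,\mathrm{KL}(q\|e).
$$
The next proposition shows that no other argument can give (5).

**Proposition 4.5.** *Let $K=2$.*

*(a) Let $n$ be odd, $p^\star=(\frac12,\frac12)$ and $e=(\frac12+\frac1{4n},\frac12-\frac1{4n})$. For every radius satisfying (1), the right side of (5) is negative with probability $1/2$. So the assertion of [1] fails for every $\delta<1/2$.*

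*(b) Fix $n$ and $\epsilon>0$, and let $0<\tau<\min\{\frac12,\exp(-\epsilon)\}$. Let $p^\star=(1-\tau,\tau)$ and $e=(\tau,1-\tau)$, so that $M=(1-\tau)/\tau$. With probability at least $(1-\tau)^n$,*
$$
e\notin B,\qquad 0<L_n+1<2,\qquad \mathrm{KL}(\hat p\|p^\star)\ge\big(1-\exp(-\epsilon)\big)\log M-\log2 .
$$

*Proof.* See Appendix B.3.

Part (b) applies to any radius that does not depend on $p^\star$, such as the radius $\log(3/\delta)/n$ given in [1] for $K=2$. Letting $\tau\to0$ shows that no universal constant repairs (5), even when $e\notin B$. It also shows that the factor $4+2\log M$ in Theorem 4.4 cannot be replaced by one that is $o(\log M)$.

With that factor, and with the expert outside the ball, (5) becomes true.

**Corollary 4.6.** *If $p^\star\in B$, $e\notin B$ and $M<\infty$, then*
$$
\mathrm{KL}(\hat p\|p^\star)\le(4+2\log M)\,\epsilon\,(L_n+1).
$$

*Proof.* See Appendix B.2.

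## 5 Conclusion and perspectives

The main guarantee of [1] follows from averaging the errors of the two models with the weights of the barycenter. For a norm, convexity gives both of its bounds at once. For the Kullback-Leibler divergence, the same average is an exact identity, which identifies the projection and shows that it is at least as accurate as the expert.

In divergence, the comparison with the confidence radius costs a factor of order $1+\log M$ in the worst case. The loss occurs when the experts give substantial mass to a nearly impossible outcome. It would be useful to know which expert constraints rule this out in applications.

## Appendix A. Proofs for the barycenter in a normed space

### A.1 Comparison with the two models

*Proof of Theorem 4.1.* Put $d=\|e-q\|$ and $r=\|e-p^\star\|$, so that $|r-d|\le\|q-p^\star\|\le\epsilon$.

If $d\le\epsilon$, then $\alpha=1$ and the error is $r\le2\epsilon$, as required. Otherwise $\epsilon=\alpha d$, and convexity of the norm gives
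$$
\|\hat p-p^\star\|\le\alpha r+(1-\alpha)\epsilon=\alpha(r+d-\epsilon)\le\alpha\big(r+d-|r-d|\big)=2\min\{\alpha r,\epsilon\}.\qquad\blacksquare
$$

### A.2 The barycenter is a projection

If $d\le\epsilon$, then $\hat p=e$ is the only solution of (2). If $d>\epsilon$, then $\hat p\in B$ and every $p\in B$ satisfies $\|e-p\|\ge d-\epsilon=\|e-\hat p\|$. So $\hat p$ solves (2).

Theorem 4.6 of [1] is stated for this solution. The argument of [1] also covers any other solution $p'$, without the factor $\alpha$: passing through $q$ and through $e$ gives $\|p'-p^\star\|\le\min\{2\epsilon,\ d-\epsilon+r\}\le2\min\{\epsilon,r\}$.

## Appendix B. Proofs for the barycenter with the KL divergence

### B.1 Existence, uniqueness and barycentric form

*Proof of Proposition 4.3.* If $e\in B$, then $\alpha=1$, $\hat p=e$ and all claims are immediate. Suppose $e\notin B$.

The function $t\mapsto\mathrm{KL}(q\|te+(1-t)q)$ is finite and continuous on $[0,1)$. It vanishes at $0$ and tends to $\mathrm{KL}(q\|e)>\epsilon$ as $t\to1$. It therefore equals $\epsilon$ at some $\alpha\in(0,1)$. Since $\hat p\ge\alpha e$ coordinatewise, $\mathrm{KL}(e\|\hat p)$ is finite.

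Let $p\in B$. We may assume $\mathrm{KL}(e\|p)<\infty$, as (4) is trivial otherwise. All terms below are then finite, and substituting $\hat p_i=\alpha e_i+(1-\alpha)q_i$ in front of the logarithm in $\sum_i\hat p_i\log(\hat p_i/p_i)$ gives
$$
\mathrm{KL}(\hat p\|p)=\alpha\big[\mathrm{KL}(e\|p)-\mathrm{KL}(e\|\hat p)\big]+(1-\alpha)\big[\mathrm{KL}(q\|p)-\mathrm{KL}(q\|\hat p)\big].
$$
The last bracket is at most $0$, because $\mathrm{KL}(q\|p)\le\epsilon=\mathrm{KL}(q\|\hat p)$. This proves (4).

If $p\ne\hat p$, then $\mathrm{KL}(\hat p\|p)>0$, and (4) gives $\mathrm{KL}(e\|p)>\mathrm{KL}(e\|\hat p)$. So $\hat p$ is the unique minimizer. $\blacksquare$

### B.2 Comparison with the two models

*Proof of Theorem 4.4.* The first bound follows from (4) with $p=p^\star$.

For the second, assume $M<\infty$. Then $e$, $q$ and $\hat p$ vanish wherever $p^\star$ does, and we discard those coordinates. Let
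$$
\varphi(x,y)=x\log(x/y)-x+y\ \ge0,\qquad \varphi(0,y)=y,
$$
so that $\mathrm{KL}(u\|v)=\sum_i\varphi(u_i,v_i)$ for $u,v\in\mathcal C$. Fix a coordinate $i$ and put $(x,y,z)=(\hat p_i,p_i^\star,q_i)$. Here $y>0$, and $z>0$ implies $x>0$ because $\hat p\in B$. We claim that
$$
\varphi(x,y)\le(2+\log M)\big[\varphi(z,x)+\varphi(z,y)\big]. \tag{6}
$$
Summing (6) over $i$ proves the theorem, since $\mathrm{KL}(q\|\hat p)+\mathrm{KL}(q\|p^\star)\le2\epsilon$.

*Case $x>My$.* Then $x>y$ and $x>e_i$. As $x$ lies between $e_i$ and $z$, we have $y<x\le z$. The function $\varphi(\cdot,y)$ increases on $[y,\infty)$, so $\varphi(x,y)\le\varphi(z,y)$, which implies (6).

*Case $x\le My$.* Write $\varphi(x,y)=y\,f(\sqrt{x/y})$ with $f(u)=2u^2\log u-u^2+1$. We have $f(1)=f'(1)=0$ and
$$
f''(u)=4+4\log u\le4+2\log M\qquad\text{for }0<u\le\sqrt M .
$$
Taylor's formula at $1$ gives $f(u)\le(2+\log M)(u-1)^2$ on this interval, and at $u=0$ by continuity. Hence
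$$
\varphi(x,y)\le(2+\log M)(\sqrt x-\sqrt y)^2 .
$$
Expanding the definition of $\varphi$ gives
$$
\varphi(z,x)+\varphi(z,y)=2\varphi(z,\sqrt{xy})+(\sqrt x-\sqrt y)^2\ge(\sqrt x-\sqrt y)^2,
$$
and (6) follows. $\blacksquare$

*Proof of Corollary 4.6.* Put $a=\mathrm{KL}(q\|p^\star)\le\epsilon$ and $b=\mathrm{KL}(e\|p^\star)<\infty$. If $b\ge a$, then $L_n\ge0$ and the second bound of Theorem 4.4 suffices. If $b<a$, then $\mathrm{KL}(q\|e)>\epsilon$ gives
$$
\epsilon(L_n+1)\ge\epsilon-(a-b)\ge b,
$$
and the first bound suffices. $\blacksquare$

### B.3 The counterexamples

*Proof of Proposition 4.5.* In both examples $e$ and $p^\star$ have full support. Expanding the three divergences in $L_n$ gives, for $q\ne e$,
$$
(L_n+1)\,\mathrm{KL}(q\|e)=\sum_i(e_i-q_i)\log\frac{e_i}{p_i^\star}. \tag{7}
$$

(a) Since $n$ is odd, $|q_1-\frac12|\ge\frac1{2n}$ for every sample. Thus $q\ne p^\star$, and (1) forces $\epsilon>0$. Also $q\ne e$, and by symmetry $q_1>e_1$ has probability exactly $1/2$. The right side of (7) equals $(e_1-q_1)\log(e_1/e_2)$, which is negative precisely on this event.

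(b) With probability $(1-\tau)^n$ we have $q=(1,0)$. On this event $\mathrm{KL}(q\|p)=-\log p_1$ for every $p$. So $\mathrm{KL}(q\|e)=\log(1/\tau)>\epsilon$, which gives $e\notin B$ and $\hat p_1=\exp(-\epsilon)$. By (7),
$$
L_n+1=\frac{2(1-\tau)\log M}{\log(1/\tau)}\in(0,2).
$$
Finally, the entropy of $\hat p$ is at most $\log2$, so
$$
\mathrm{KL}(\hat p\|p^\star)\ge\hat p_2\log\frac1\tau-\log2\ge\big(1-\exp(-\epsilon)\big)\log M-\log2.\qquad\blacksquare
$$
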